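# Approximating solutions of split equality problems with unbounded linear operators

Claude

*Autonomous unpublished manuscript*

*Abstract.* Jolaoso and Mewomo proved strong convergence of an inertial algorithm for split equality equilibrium, inclusion and fixed point problems with bounded linear operators $A$ and $B$. We remove the boundedness assumption. Let $E$ be the space of pairs $(x,y)$ with $Ax=By$. If $E$ is a countable union of closed convex sets, an inertial viscosity algorithm converges strongly to a solution whenever one exists. This covers closed densely defined operators and some nonclosable ones. We also find the exact limits of such results, for arbitrary linear operators on separable Hilbert spaces and deterministic methods that access countably many constraint mappings by evaluation. A method converging to a solution of every consistent problem exists if and only if $E$ is weakly $\sigma$-compact. A method converging to the minimum-norm solution whenever there is one exists if and only if $E$ is closed.

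*Keywords:* split equality; unbounded operator; inertial algorithm; quasi-nonexpansive mapping; generalized mixed equilibrium problem; variational inclusion; analytic set

*Classification:* 47J25, 47H09, 47A05, 54H05

## 1. Introduction

Let $H_1,H_2,H_3$ be real Hilbert spaces and put $X=H_1\times H_2$. Consider linear operators $A\colon\operatorname{dom}A\to H_3$ and $B\colon\operatorname{dom}B\to H_3$, defined on subspaces of $H_1$ and $H_2$. Given closed convex sets $K_l\subset H_l$, the split equality problem (SEP) is:

$$\text{find } x\in K_1\cap\operatorname{dom}A \text{ and } y\in K_2\cap\operatorname{dom}B \text{ with } Ax=By. \tag{1.1}$$

We call the subspace

$$E=\{(x,y)\in\operatorname{dom}A\times\operatorname{dom}B: Ax=By\}$$

the *coupling*. With $K=K_1\times K_2$, the solution set of (1.1) is $\Gamma=K\cap E$.

For bounded operators, the SEP was introduced by A. Moudafi [15]. One of its sources is domain decomposition, see [3], where $A$ and $B$ are trace operators. In the $L^2$ norm these operators are not even closable, and $E$ is a proper dense subspace of $X$.

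**1.1 Bounded operators.** Step sizes that avoid operator norms were developed by G. López et al. [13] and, for the SEP, by J. Zhao [22]. L. O. Jolaoso and O. T. Mewomo [9, Theorem 3.7] combined such step sizes with inertia and viscosity. In their theorem each $K_l$ is the common solution set of a generalized mixed equilibrium problem, a monotone inclusion and countably many fixed point problems. The iterates converge strongly to the point $p\in\Gamma$ satisfying

$$\langle p-h(p),z-p\rangle\ge0\quad\text{for all } z\in\Gamma, \tag{1.2}$$

where $h$ is a given contraction. Later inertial methods treat Banach spaces, see [2], and systems of split equality problems, see [17]. These results do not need the values of $\|A\|$ and $\|B\|$, but they do need them to be finite.

**1.2 Unbounded operators.** Closed operators can be handled by implicit steps, as in the alternating direction method of Y. Jiao et al. [8]. In (1.1), one may likewise add the unknown $Ax=By$ and project onto the two closed graphs. This device fails for nonclosable operators. We know of no earlier description of the linear operators for which (1.1) admits a convergent method.

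The closest ideas for the converse direction come from computability theory. V. Brattka, M. de Brecht and A. Pauly [6] showed that choosing a point of a closed set is much easier in $\sigma$-compact spaces than in Baire space. E. Neumann [16] studied fixed points of nonexpansive mappings from the same viewpoint. In (1.1) the sets must be convex products, and $E$ need not be a Borel set.

Our results are as follows.

- If $E$ is the union of an increasing sequence of closed convex sets $E_k$, an inertial algorithm converges strongly to a point of $\Gamma$ whenever $\Gamma\neq\emptyset$ (Theorem 3.6). The algorithm finds a suitable index $k$ by itself, and its limit satisfies (1.2) with $K\cap E_k$ in place of $\Gamma$. For closed $E$ we obtain (1.2) itself, and for bounded operators we recover [9, Theorem 3.7].
- Let $H_1,H_2$ be separable and let $A,B$ be arbitrary linear operators. A deterministic method in the sense of Definition 3.8 that converges to a solution of all consistent problems, weakly or strongly, exists exactly when $E$ is weakly $\sigma$-compact (Theorem 3.13). If $A$ and $B$ are continuous on continuously embedded Fréchet spaces, our inertial algorithm applies whenever any such method exists (Corollary 3.15).
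- In the same setting, if $E$ is not closed, no such method finds the solution of (1.2) for $h=0$, even when this solution is promised to exist (Theorem 3.14).

## 2. Preliminaries

We write $\to$ for strong and $\rightharpoonup$ for weak convergence, $P_C$ for the metric projection onto $C$, and $J^M_\lambda=(I+\lambda M)^{-1}$. A set is *weakly $\sigma$-compact* if it is a countable union of weakly compact sets. The whole space counts as a closed half-space.

Let $H$ be a real Hilbert space. A mapping $S\colon H\to H$ is *quasi-nonexpansive* if $\operatorname{Fix}S\ne\emptyset$ and $\|Sx-p\|\le\|x-p\|$ for all $x\in H$ and $p\in\operatorname{Fix}S$. The set $\operatorname{Fix}S$ is then closed and convex. We say that $I-S$ is *demiclosed at zero* if $x_j\rightharpoonup x$ and $x_j-Sx_j\to0$ imply $Sx=x$. A mapping $f$ is *$\mu$-inverse strongly monotone* ($\mu$-ism), where $\mu>0$, if $\langle fx-fy,x-y\rangle\ge\mu\|fx-fy\|^2$ for all $x,y$.

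**Lemma 2.1** ([5]). *If $\beta_0,\dots,\beta_n\ge0$ have sum $1$, then*

$$\Big\|\sum_i\beta_ix_i\Big\|^2=\sum_i\beta_i\|x_i\|^2-\sum_{i<j}\beta_i\beta_j\|x_i-x_j\|^2 .$$

Let $C\subset H$ be nonempty, closed and convex. We use the usual conditions on $F\colon C\times C\to\mathbb R$. For all $x,y,z\in C$:

- (L1) $F(x,x)=0$;
- (L2) $F(x,y)+F(y,x)\le0$;
- (L3) $\limsup_{t\downarrow0}F(tz+(1-t)x,y)\le F(x,y)$;
- (L4) $F(x,\cdot)$ is convex and lower semicontinuous.

Let $U\colon H\to(-\infty,\infty]$ be convex and lower semicontinuous, with $C\cap\operatorname{dom}U\neq\emptyset$. For $x\in C\cap\operatorname{dom}U$ put

$$Nx=\{v\in H: F(x,y)+U(y)-U(x)\ge\langle v,y-x\rangle\ \text{ for all } y\in C\}, \tag{2.1}$$

and put $Nx=\emptyset$ elsewhere. The generalized mixed equilibrium problem with data $F,U$ and $\phi\colon H\to H$ is precisely the inclusion $0\in Nx+\phi x$.

**Lemma 2.2** ([12], see also [9, Lemma 2.3]). *For $r>0$ and $w\in H$ there is $u\in C\cap\operatorname{dom}U$ such that*

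$$F(u,y)+U(y)-U(u)+\tfrac1r\langle y-u,u-w\rangle\ge0\quad\text{for all }y\in C.$$

This inequality says that $w\in u+rNu$. Since $N$ is monotone by (L2), Minty's theorem shows that $N$ is maximal monotone, and $u=J^N_rw$.

**Lemma 2.3.** *Let $M$ be maximal monotone, let $f\colon H\to H$ be $\mu$-ism, and put $R_\lambda=J^M_\lambda(I-\lambda f)$ for $0<\lambda<2\mu$.*

(i) *The mapping $R_\lambda$ is nonexpansive, its fixed points $p$ are the zeros of $M+f$, and*

$$\|R_\lambda x-p\|^2\le\|x-p\|^2-\Big(1-\frac\lambda{2\mu}\Big)\|x-R_\lambda x\|^2 .$$

(ii) *If $x_j\rightharpoonup x$, $\inf_j\lambda_j>0$ and $x_j-R_{\lambda_j}x_j\to0$, then $0\in(M+f)x$.*

PROOF: These facts are standard, see [5]; we recall the estimates. Put $y=R_\lambda x$. Monotonicity of $M$ gives

$$\langle x-y,y-p\rangle\ge\lambda\langle fx-fp,y-p\rangle\ge\lambda\big(\mu\|fx-fp\|^2-\|fx-fp\|\,\|x-y\|\big)\ge-\frac{\lambda}{4\mu}\|x-y\|^2,$$

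which is the inequality in (i). For (ii), note that $(x-y)/\lambda+fy-fx\in(M+f)y$. The operator $M+f$ is maximal monotone, so its graph is sequentially closed for weak convergence in the first variable and strong convergence in the second. $\square$

**Lemma 2.4** ([21]). *Suppose that $a_n\ge0$ and $a_{n+1}\le(1-\tau_n)a_n+\tau_nb_n$ for all large $n$, where $\tau_n\in[0,1]$, $\sum\tau_n=\infty$ and $\limsup b_n\le0$. Then $a_n\to0$.*

A subset of a Polish space is *analytic* if it is empty or a continuous image of $\mathbb N^{\mathbb N}$.

**Lemma 2.5** ([10, Section 14 and Theorem 9.10]). *Borel sets are analytic. Analytic sets are preserved by countable unions and intersections, finite products and continuous images. A linear functional on a separable Banach space is continuous if its graph is analytic.*

In particular, the linear span of an analytic subset of a separable Hilbert space is analytic.

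The algorithm uses $A$ and $B$ through the following notion. Condition (P1) is the familiar cutter inequality, see [4].

**Definition 2.6.** An *exhaustion* of $E$ is a sequence $E_1\subset E_2\subset\cdots$ of nonempty closed convex subsets of $X$ with union $E$. A *cutting rule* for it is a family of mappings $\Pi_{k,n}\colon X\to X$ such that, for each $k$:

- (P1) $\langle z-\Pi_{k,n}z,\,p-\Pi_{k,n}z\rangle\le0$ for all $n$, $z\in X$ and $p\in E_k$;
- (P2) if $n_j\to\infty$, $z_j\rightharpoonup z$ and $z_j-\Pi_{k,n_j}z_j\to0$, then $z\in E_k$.

**Lemma 2.7.** *If $E$ is a countable union of closed convex sets, then it has an exhaustion. For any exhaustion, $\Pi_{k,n}=P_{E_k}$ is a cutting rule. If each $E_k$ is the intersection of a sequence of closed half-spaces, another cutting rule is obtained by projecting $z$ onto a farthest one among the first $n$ of them.*

PROOF: Intersecting with balls, we write $E$ as a countable union of nonempty weakly compact convex sets. The convex hull of the first $k$ of them is weakly compact and lies in $E$, so these hulls form an exhaustion.

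Both rules project onto closed convex supersets of $E_k$, which gives (P1). In the situation of (P2), the distance from $z_j$ to $E_k$, respectively to each fixed half-space, tends to zero. These distances are weakly lower semicontinuous, so $z\in E_k$. $\square$

The second rule is explicit. It is the classical choice of a most violated constraint, see [1].

## 3. Main results

We first state the algorithm and prove its convergence. The constraints are those of [9]. For $l=1,2$ we assume the following.

- (a) The data $C_l,F_l,U_l$ in $H_l$ are as in Lemma 2.2, and $N_l$ is the corresponding operator (2.1). The mapping $\phi_l\colon H_l\to H_l$ is $\eta$-ism.
- (b) The operator $M_l$ is maximal monotone on $H_l$, and $f_l\colon H_l\to H_l$ is $\mu$-ism.
- (c) The mappings $S_i\colon H_1\to H_1$ and $T_i\colon H_2\to H_2$, $i\ge1$, are quasi-nonexpansive, and $I-S_i$, $I-T_i$ are demiclosed at zero.
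- (d) The mapping $h_l\colon H_l\to H_l$ is a contraction with coefficient $\kappa\in[0,1)$.
- (e) The coupling $E$ has an exhaustion $\{E_k\}$ with a cutting rule $\{\Pi_{k,n}\}$.

We denote by $N,\phi,M,f,h$ the operators acting componentwise on $X$, and set

$$K=(N+\phi)^{-1}(0)\cap(M+f)^{-1}(0)\cap\bigcap_{i\ge1}(\operatorname{Fix}S_i\times\operatorname{Fix}T_i),\qquad\Gamma_k=K\cap E_k.$$

Each $\Gamma_k$ is closed and convex. Their union $\Gamma$ may be nonclosed or empty.

**Algorithm 3.1.** *Step 1:* Choose $z_0,z_1\in X$. Set $k_1=1$ and $n=1$.

*Step 2:* Choose $\alpha_n\ge0$ with $\alpha_n\|z_n-z_{n-1}\|\le\omega_n$, and compute

$$\begin{aligned}
\bar z_n&=z_n+\alpha_n(z_n-z_{n-1}),\\
s_n&=\bar z_n+\rho_n(\Pi_{k_n,n}\bar z_n-\bar z_n),\\
w_n&=J^M_\lambda(s_n-\lambda fs_n),\\
(u_n,v_n)&=J^N_{r_n}(w_n-r_n\phi w_n),\\
t_n&=\Big(\beta_{n,0}u_n+\sum_{i=1}^n\beta_{n,i}S_iu_n,\ \ \delta_{n,0}v_n+\sum_{i=1}^n\delta_{n,i}T_iv_n\Big),\\
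z_{n+1}&=\xi_nh(z_n)+(1-\xi_n)t_n .
\end{aligned}\tag{3.1}$$

*Step 3:* Compute the residual

$$\begin{aligned}
\Delta_n={}&\|s_n-\bar z_n\|^2+\|w_n-s_n\|^2+\|(u_n,v_n)-w_n\|^2\\
&+\sum_{i=1}^n\big(\beta_{n,i}\|S_iu_n-u_n\|^2+\delta_{n,i}\|T_iv_n-v_n\|^2\big).
\end{aligned}$$

Set $k_{n+1}=k_n$ if

$$\|z_n\|\le k_n\quad\text{and}\quad\sum_{i=1}^n\Delta_i\le k_n\Big(1+\sum_{i=1}^n\xi_i\Big), \tag{3.2}$$

and set $k_{n+1}=k_n+1$ otherwise. Increase $n$ by one and return to Step 2.

**Assumption 3.2.** The parameters satisfy:

- (C1) $\xi_n\in(0,1)$, $\xi_n\to0$ and $\sum\xi_n=\infty$;
- (C2) $\omega_n\ge0$ and $\omega_n/\xi_n\to0$;
- (C3) $\beta_{n,i},\delta_{n,i}>0$ for $0\le i\le n$, $\sum_{i=0}^n\beta_{n,i}=\sum_{i=0}^n\delta_{n,i}=1$, and $\liminf_n\min\{\beta_{n,i},\delta_{n,i}\}>0$ for each $i\ge0$;
- (C4) $0<\lambda<2\mu$, $\ 0<\inf r_n\le\sup r_n<2\eta$, and $0<\inf\rho_n\le\sup\rho_n<2$.

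**Remark 3.3.** We call $k_n$ the *level*. While the level is too low, the cuts may exclude every solution. The test (3.2) detects this from computed quantities alone. No bound on a solution, and no index $k$ with $\Gamma_k\neq\emptyset$, has to be known.

**Lemma 3.4.** (i) *There is $c>0$ such that, for all $n$ and all $p\in\Gamma_{k_n}$,*

$$\|t_n-p\|^2\le\|\bar z_n-p\|^2-c\Delta_n. \tag{3.3}$$

(ii) *For all $n$ we have $\|t_n-z_n\|\le2\sqrt{\Delta_n}+\omega_n$.*

(iii) *If $n_j\to\infty$, $k_{n_j}=k$, $z_{n_j}\rightharpoonup z$ and $\Delta_{n_j}\to0$, then $z\in\Gamma_k$.*

PROOF: (i) Condition (P1) and Lemma 2.3 give

$$\begin{aligned}
\|s_n-p\|^2&\le\|\bar z_n-p\|^2-\Big(\frac2{\rho_n}-1\Big)\|s_n-\bar z_n\|^2,\\
\|w_n-p\|^2&\le\|s_n-p\|^2-\Big(1-\frac{\lambda}{2\mu}\Big)\|w_n-s_n\|^2,\\
\|(u_n,v_n)-p\|^2&\le\|w_n-p\|^2-\Big(1-\frac{r_n}{2\eta}\Big)\|(u_n,v_n)-w_n\|^2 .
\end{aligned}$$

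By Lemma 2.1 and quasi-nonexpansiveness,

$$\|t_n-p\|^2\le\|(u_n,v_n)-p\|^2-\beta_{n,0}\sum_{i=1}^n\beta_{n,i}\|S_iu_n-u_n\|^2-\delta_{n,0}\sum_{i=1}^n\delta_{n,i}\|T_iv_n-v_n\|^2 .$$

Add these inequalities and use (C3) and (C4).

(ii) By convexity, $\|t_n-(u_n,v_n)\|^2$ is at most the last sum in $\Delta_n$. Thus the squared lengths of the four steps from $\bar z_n$ to $t_n$ add up to at most $\Delta_n$. Apply the Cauchy–Schwarz inequality and $\|\bar z_n-z_n\|\le\omega_n$.

(iii) Along $n_j$, the points $\bar z_n$, $s_n$, $w_n$ and $(u_n,v_n)$ all converge weakly to $z$. Since $\inf\rho_n>0$, condition (P2) gives $z\in E_k$. Lemma 2.3 (ii) shows that $z$ is a zero of $M+f$ and of $N+\phi$. By (C3), $S_iu_n-u_n\to0$ and $T_iv_n-v_n\to0$ along $n_j$ for each $i$. Demiclosedness now gives $z\in K$. $\square$

Next we show that the level settles exactly when the problem is consistent.

**Lemma 3.5.** *If $\Gamma\ne\emptyset$, then $\{k_n\}$ is eventually constant. Conversely, if $k_n=k$ for all large $n$, then $\{z_n\}$ is bounded and $\Gamma_k\ne\emptyset$.*

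PROOF: Let $p\in\Gamma$ and suppose that $k_n\to\infty$. Then $p\in\Gamma_{k_n}$ for all $n$ from some $n_0$ on. For these $n$, (3.3) gives $\|t_n-p\|\le\|z_n-p\|+\omega_n$, so

$$\|z_{n+1}-p\|\le\big(1-(1-\kappa)\xi_n\big)\|z_n-p\|+\xi_n\Big(\|h(p)-p\|+\frac{\omega_n}{\xi_n}\Big).$$

By (C2) and induction, $\{z_n\}$ is bounded. Hence there is a constant $c_1$ such that, for $n\ge n_0$,

$$\begin{aligned}
\|z_{n+1}-p\|^2&\le\xi_n\|h(z_n)-p\|^2+(1-\xi_n)\big((\|z_n-p\|+\omega_n)^2-c\Delta_n\big)\\
&\le\|z_n-p\|^2+c_1\xi_n-c(1-\xi_n)\Delta_n .
\end{aligned}$$

Since $\sup\xi_n<1$, summation gives a constant $c_2$ with $\sum_{i\le n}\Delta_i\le c_2(1+\sum_{i\le n}\xi_i)$ for all $n$. So (3.2) holds whenever $k_n\ge\max\{c_2,\sup_i\|z_i\|\}$. This contradicts $k_n\to\infty$.

Conversely, let $k_n=k$ for all large $n$. Then (3.2) holds for all large $n$. Thus $\{z_n\}$ is bounded and

$$\frac1n\sum_{i=1}^n\Delta_i\le\frac kn\Big(1+\sum_{i=1}^n\xi_i\Big)\to0 .$$

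There is therefore a subsequence along which $\Delta_n\to0$ and $z_n$ converges weakly. Its limit lies in $\Gamma_k$ by Lemma 3.4 (iii). $\square$

**Theorem 3.6.** *Assume* (a)–(e) *and Assumption 3.2. Then $\Gamma\neq\emptyset$ if and only if the levels of Algorithm 3.1 are eventually equal to some $k$. In that case $\{z_n\}$ converges strongly to the unique point $p\in\Gamma_k\subset\Gamma$ satisfying*

$$\langle p-h(p),z-p\rangle\ge0\quad\text{for all }z\in\Gamma_k. \tag{3.4}$$

*In particular, if $E$ is closed and we take $E_k=E$ for all $k$, then the limit solves* (1.2).

PROOF: The first assertion is Lemma 3.5. The rest is the usual viscosity argument, compare [9] and [14].

The set $\Gamma_k$ is nonempty, closed and convex. Thus (3.4) has a unique solution $p$, the fixed point of the contraction $P_{\Gamma_k}h$. Put $a_n=\|z_n-p\|^2$ and write

$$z_{n+1}-p=\big[\xi_n(h(z_n)-h(p))+(1-\xi_n)(t_n-p)\big]+\xi_n(h(p)-p).$$

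The inequality $\|x+y\|^2\le\|x\|^2+2\langle y,x+y\rangle$ and convexity give

$$a_{n+1}\le\xi_n\kappa^2a_n+(1-\xi_n)\|t_n-p\|^2+2\xi_n\langle h(p)-p,z_{n+1}-p\rangle .$$

By (3.3) and the boundedness of $\{z_n\}$, there is a constant $c_3$ such that, for large $n$,

$$a_{n+1}\le\big(1-(1-\kappa^2)\xi_n\big)a_n+\xi_nb_n,$$

where

$$b_n=c_3\frac{\omega_n}{\xi_n}+2\langle h(p)-p,z_{n+1}-p\rangle-c(1-\xi_n)\frac{\Delta_n}{\xi_n}.$$

By Lemma 2.4 it suffices to show that $\limsup b_n\le0$.

Suppose that $b_{n_j}\ge\varepsilon>0$ along a subsequence. The first two terms of $b_n$ are bounded, so $\Delta_{n_j}=O(\xi_{n_j})\to0$. Lemma 3.4 (ii) and (3.1) then give $z_{n_j+1}-z_{n_j}\to0$. Passing to a further subsequence, we have $z_{n_j}\rightharpoonup z$, and $z\in\Gamma_k$ by Lemma 3.4 (iii). Hence $\limsup_jb_{n_j}\le2\langle h(p)-p,z-p\rangle\le0$, a contradiction. $\square$

**Remark 3.7.** (1) Let $A$ and $B$ be bounded and everywhere defined, and put $L(x,y)=Ax-By$. Take $E_k=E=\ker L$ and

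$$\Pi_{k,n}z=z-\frac{\|Lz\|^2}{\|L^*Lz\|^2}L^*Lz,$$

with $\Pi_{k,n}z=z$ if $Lz=0$. This is the projection of $z$ onto the half-space $\{\langle L^*Lz,\cdot\rangle\le0\}\supset E$, and $\|Lz\|\le\|L\|\,\|z-\Pi_{k,n}z\|$. So (P1) and (P2) hold. The level has no effect on the iterates, and (3.1) is the algorithm of [9]. Thus Theorem 3.6 contains [9, Theorem 3.7].

Here we read that theorem as its proof requires. The margins in (C4) are needed, and $\mu$ and $\eta$ must be constants valid in both spaces. Also, the two inequalities in [9, (3.50)] must be added, as in (1.2). Taken separately they may have no solution: consider $H_l=\mathbb R$, $A=B=I$, $K=X$, $h_1=0$ and $h_2=1$.

(2) Inclusions whose single-valued part is only monotone and Lipschitz continuous can be included among the constraints (c), by means of the forward-backward-forward mapping of P. Tseng [20].

We now determine how far the assumptions on $A$ and $B$ can be relaxed. **For the rest of this section, $H_1$ and $H_2$ are separable and $E$ is an arbitrary linear subspace of $X$.** By Lemma 2.3, the constraints (a) and (b) of a consistent problem can be included in (c). It is therefore enough to consider constraints of type (c).

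**Definition 3.8.** An *instance* is a pair of sequences $\{S_i\},\{T_i\}$ as in (c). Its constraint set is $K=\bigcap_i(\operatorname{Fix}S_i\times\operatorname{Fix}T_i)$. The instance is *linear* if all its mappings are projections onto closed half-spaces.

A *method* is a deterministic rule that produces a sequence $\{z_n\}$ in $X$ for each instance. Before each output it makes finitely many evaluations of the mappings $S_i,T_i$. The indices, the points of evaluation and the outputs may depend in any way on $E$ and on the values already obtained. The method has no other information about the instance.

No computability, measurability or bound on memory is required. The first lemma combines the shrinking sets of W. Takahashi, Y. Takeuchi and R. Kubota [19] with a selection rule for nonconvex sets. Unlike Algorithm 3.1, the resulting method is not meant for computation.

**Lemma 3.9.** *If $E$ is weakly $\sigma$-compact, some method converges strongly to a point of $K\cap E$ for every instance with $K\cap E\neq\emptyset$.*

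PROOF: Write $E=\bigcup_kE_k$ with $E_k$ weakly compact, though not necessarily convex. Fix a dense sequence $\{d_i\}$ in $X$, and let $\mathbb B(d,r)$ denote a closed ball. Put $R_i(x,y)=(S_ix,T_iy)$ and $W_1=X$.

At step $n$, take the least $k$ for which $G_n:=W_n\cap E_k$ is nonempty. (If there is none, output $0$ from then on.) For $m=1,\dots,n$ in turn, let $i_m$ be the least index such that

$$G_n\cap\mathbb B(d_{i_1},1)\cap\dots\cap\mathbb B(d_{i_m},1/m)\ne\emptyset .$$

Output a point $z_n$ of the last of these sets, and put

$$W_{n+1}=\{z\in W_n:\|R_iz_n-z\|\le\|z_n-z\|\text{ for }i\le n\}.$$

The sets $W_n$ are closed, convex and decreasing, and they contain $K$. If $K\cap E\neq\emptyset$, the index $k$ is therefore eventually constant. From then on the sets $G_n$ decrease to a nonempty weakly compact set $G\subset E$.

Let $j_1,j_2,\dots$ be the indices that the same rule selects for $G$. We claim that, for each $m$, $i_m=j_m$ for all large $n$. Suppose that the earlier indices have settled. Then $j_m$ is admissible because $G\subset G_n$. Each smaller index is eventually inadmissible, by weak compactness. This proves the claim by induction.

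It follows that $\{z_n\}$ is a Cauchy sequence, and its limit $z$ lies in $G$. For $n\ge i$ we have $\|R_iz_n-z\|\le\|z_n-z\|\to0$. Demiclosedness gives $z\in K$. $\square$

The converse requires three lemmas. Put $\pi(x,y)=(0,y)$. For a subspace $Y\subset X$, let $r(Y)$ be the dimension of $(\pi(Y)+Y)/Y$. We call $Y$ *reduced* if $H_2=\{0\}$ or $r(Y)=\infty$.

**Lemma 3.10.** *Suppose that $r(E)<\infty$, and put $E'=\{x:(x,0)\in E\}$ and $E''=\{y:(0,y)\in E\}$. If $E'$ and $E''$ are both weakly $\sigma$-compact, or both closed, then so is $E$.*

PROOF: The linear map $z\mapsto\pi z+E$ from $E$ to $X/E$ has rank $r(E)$ and kernel $E'\times E''$. Thus $E$ is the sum of $E'\times E''$ and a finite-dimensional subspace. Both properties pass to such sums. $\square$

For a nonempty finite set $Z\subset X$, let $[Z]$ be the product of the convex hulls of its projections to $H_1$ and $H_2$.

**Lemma 3.11.** *Let $Y$ be reduced, let $a\in Y$, and let $b_1,\dots,b_m\in X$ be linearly independent modulo $Y$. Then there are arbitrarily small $e_1,\dots,e_m\in Y$ such that*

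$$[\{a,b_1+e_1,\dots,b_m+e_m\}]\cap Y=\{a\}.$$

PROOF: If $H_2=\{0\}$, then $[Z]$ is the convex hull of $Z$, and we can take $e_i=0$.

Let $r(Y)=\infty$ and write $d_i=b_i+e_i-a$. We choose the $e_i$ successively so that $b_1,\dots,b_m,\pi d_1,\dots,\pi d_m$ are independent modulo $Y$. At step $i$, take $e\in Y$ such that $\pi e$ is independent, modulo $Y$, of the vectors already listed. Then $e_i=te$ works for all real $t$ with at most one exception.

Every point of the product set has the form

$$a+\sum_i\big(s_i(I-\pi)d_i+t_i\pi d_i\big)=a+\sum_i\big(s_id_i+(t_i-s_i)\pi d_i\big).$$

Since $d_i-b_i\in Y$, such a point lies in $Y$ only if all $s_i$ and $t_i$ vanish. $\square$

We now encode a family of linear instances. In each $H_l$ consider the whole space and the half-spaces $\{\langle e,\cdot\rangle\le t\}$, where $t$ is rational and $e$ runs over a countable dense subset of the unit sphere. Let $\Lambda_1,\Lambda_2,\dots$ list all products of one such set in $H_1$ and one in $H_2$, each infinitely often. By the separation theorem,

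$$[Z]=\bigcap\{\Lambda_m:Z\subset\operatorname{int}\Lambda_m\}. \tag{3.5}$$

A *name* is a sequence $\nu\in\mathbb N^{\mathbb N}$. It defines the linear instance in which $S_i$ and $T_i$ project onto the two factors of $\Lambda_{\nu(i)}$. The constraint set is $K(\nu)=\bigcap_i\Lambda_{\nu(i)}$. For a finite string $\sigma$ put $O_\sigma=\bigcap_i\operatorname{int}\Lambda_{\sigma(i)}$. This set is weakly open, and it equals $X$ for the empty string.

Fix a method, and let $z_n(\nu)$ be its outputs. Only finitely many entries of $\nu$ are consulted before the $n$th output. Hence each map $\nu\mapsto z_n(\nu)$ is locally constant.

**Lemma 3.12.** *Let $Z\subset O_\sigma$ be nonempty and finite, let $V$ be weakly open, and let $j\ge0$. Suppose that $z_n(\nu)$ converges weakly to a point of $V$ whenever $K(\nu)=[Z]$. Then there are $n>j$ and a proper extension $\sigma'$ of $\sigma$ such that:*

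(i) *$Z\subset O_{\sigma'}$;*

(ii) *$z_n(\nu)\in V$ for every name $\nu$ extending $\sigma'$;*

(iii) *every $m\le j$ with $Z\subset\operatorname{int}\Lambda_m$ occurs in $\sigma'$.*

PROOF: Let $\nu_0$ consist of $\sigma$ followed by all $m$ with $Z\subset\operatorname{int}\Lambda_m$. By (3.5), $K(\nu_0)=[Z]$. So $z_n(\nu_0)\in V$ for some $n>j$. Take for $\sigma'$ a sufficiently long initial segment of $\nu_0$. $\square$

**Theorem 3.13.** *Let $H_1,H_2$ be separable and let $E$ be any linear subspace of $X$, for instance the coupling of arbitrary linear operators $A,B$. The following are equivalent.*

(i) *$E$ is weakly $\sigma$-compact.*

(ii) *Some method converges strongly to a point of $K\cap E$ for every instance with $K\cap E\ne\emptyset$.*

(iii) *Some method converges weakly to a point of $K\cap E$ for every linear instance with $K\cap E\ne\emptyset$.*

PROOF: Lemma 3.9 gives (i)$\Rightarrow$(ii), and (ii)$\Rightarrow$(iii) is clear.

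For (iii)$\Rightarrow$(i) we may assume that $E$ is reduced. Indeed, suppose that $r(E)<\infty$. Fix $\{T_i\}$ as projections onto half-spaces with intersection $\{0\}$. A method for $E$ then gives a method for $E'$, with second space $\{0\}$. The same applies to $E''$ after exchanging the two spaces. So the reduced case and Lemma 3.10 give (i).

Fix a method as in (iii). Say that it *solves* a subspace $Y$ if $z_n(\nu)$ converges weakly to a point of $K(\nu)\cap Y$ for every name with $K(\nu)\cap Y\neq\emptyset$. It solves $E$. Suppose that $E$ is not weakly $\sigma$-compact. We obtain a contradiction in three steps.

*Step 1: The method solves a reduced analytic subspace $Y$ that is dense in $E$.*

Let $Y_0$ be the span of a countable dense subset of $E$. If $r(E)=\infty$, include in this subset a sequence whose images under $\pi$ are independent modulo $E$. Define $Y_{m+1}$ as the span of $Y_m$ and the set

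$$\{z\in X:\text{there are }\nu\in\mathbb N^{\mathbb N}\text{ and }z'\in Y_m\text{ with }z'\in K(\nu),\ z_n(\nu)\rightharpoonup z\}.$$

The relation $z'\in K(\nu)$ is closed in $(\nu,z')$. The relation $z_n(\nu)\rightharpoonup z$ is Borel in $(\nu,z)$. Indeed, it says that $\sup_n\|z_n(\nu)\|<\infty$ and that $\langle z_n(\nu)-z,d\rangle\to0$ for all $d$ in a countable dense set. By Lemma 2.5, every $Y_m$ is analytic. Since the method solves $E$, induction also gives $Y_m\subset E$.

Thus $Y=\bigcup_mY_m$ is a reduced analytic subspace that is dense in $E$. If $K(\nu)$ meets $Y_m$, the outputs converge weakly to a point of $K(\nu)\cap Y_{m+1}$. So the method solves $Y$.

The subspace $Y$ is not closed, since otherwise $E=Y$ would be weakly $\sigma$-compact. Moreover,

$$\dim(\overline Y/Y)\ge2. \tag{3.6}$$

Indeed, if $\overline Y=Y\oplus\mathbb Rc$, the functional $y+tc\mapsto t$ has analytic graph. By Lemma 2.5 it is continuous, and its kernel $Y$ would be closed.

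*Step 2: There are a nonempty Polish space $\Omega$ and a norm-continuous map $g\colon\Omega\to E$ such that, for every nonempty open $\Omega'\subset\Omega$, the weak closure of $g(\Omega')$ is not contained in $Y$.*

If $Y\neq E$, let $\Omega$ be a single point and let $g$ take a value in $E\setminus Y$.

If $Y=E$, we use the kernel argument from the proof of Hurewicz-type theorems, see [11] and [10, Section 21.F]. There is a continuous map $g$ of $\mathbb N^{\mathbb N}$ onto $\{z\in E:\|z\|\le1\}$. Call a set *small* if its image under $g$ lies in a weakly $\sigma$-compact subset of $E$. The union $W$ of all small basic open sets is small, because the union is countable.

Let $\Omega$ be the complement of $W$. It is closed. It is also nonempty, since otherwise $E$ would be weakly $\sigma$-compact. Let $W'$ be a basic open set meeting $\Omega$. The weak closure of $g(W'\cap\Omega)$ is weakly compact. If it were contained in $E$, then $W'\subset(W'\cap\Omega)\cup W$ would be small, and hence disjoint from $\Omega$. So the restriction of $g$ to $\Omega$ has the required property.

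*Step 3: Construction of a consistent instance on which the method diverges.*

Choose a unit vector $e\in Y$ and put

$$V_0=\{z:\langle e,z\rangle<1/3\},\qquad V_1=\{z:\langle e,z\rangle>2/3\}. \tag{3.7}$$

Fix a complete metric on $\Omega$. We construct strings $\sigma_j$ and nonempty open sets $\Omega_j\subset\Omega$ with two properties:

- $O_{\sigma_j}$ contains the weak closure of $g(\Omega_j)$;
- $O_{\sigma_j}\cap\overline Y$ meets both $V_0$ and $V_1$.

Start with the empty string $\sigma_0$ and with $\Omega_0=\Omega$.

At stage $j$, let $l\in\{0,1\}$ have the parity of $j$. By Step 2, choose $c\notin Y$ in the weak closure of $g(\Omega_j)$. By density and (3.6), choose

$$a\in Y\cap O_{\sigma_j}\cap V_l,\qquad b\in\big(\overline Y\setminus(Y+\mathbb Rc)\big)\cap O_{\sigma_j}\cap V_{1-l}.$$

Apply Lemma 3.11 to $a,b,c$, and then translate all three points by a vector of $Y$ so as to undo the perturbation of $c$. This moves $a$ and $b$ by arbitrarily small vectors of $Y$. We may therefore assume in addition that

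$$[\{a,b,c\}]\cap Y=\{a\}.$$

Since the method solves $Y$, Lemma 3.12 applies with $Z=\{a,b,c\}$ and $V=V_l$. It gives a proper extension $\sigma_{j+1}$ and an index $n_j>j$ such that $a,b,c\in O_{\sigma_{j+1}}$ and $z_{n_j}(\nu)\in V_l$ for all $\nu$ extending $\sigma_{j+1}$. The points $a$ and $b$ preserve the second property.

The set $O_{\sigma_{j+1}}$ is a weak neighbourhood of $c$, so it contains $g(\theta)$ for some $\theta\in\Omega_j$. It then contains a closed ball around $g(\theta)$. Choose an open neighbourhood $\Omega_{j+1}$ of $\theta$ that is mapped into this ball, has diameter at most $2^{-j}$, and has closure contained in $\Omega_j$. Closed balls are weakly closed, so the first property is preserved.

Let $\nu$ be the name extending all $\sigma_j$. By completeness there is $\theta\in\bigcap_j\Omega_j$, and then $g(\theta)\in K(\nu)\cap E$. Since the method solves $E$, the sequence $z_n(\nu)$ converges weakly. But $z_{n_j}(\nu)$ lies alternately in $V_0$ and $V_1$. This contradiction proves (i). $\square$

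For $h=0$, condition (1.2) says that $p$ is the point of minimum norm in $\Gamma$. The next theorem shows that, when $E$ is not closed, no method can in general replace $\Gamma_k$ by $\Gamma$ in (3.4).

**Theorem 3.14.** *Let $H_1,H_2$ be separable and let $E$ be any linear subspace of $X$. The following are equivalent.*

(i) *$E$ is closed.*

(ii) *Some method converges weakly to the minimum-norm point of $K\cap E$ for every linear instance in which this point exists.*

PROOF: If $E$ is closed, use Theorem 3.6 with $h=0$, $E_k=E$ and $N=\phi=M=f=0$.

Assume (ii), and suppose that $E$ is not closed. As in the previous proof, Lemma 3.10 allows us to assume that $E$ is reduced. Fix a unit vector $e\in E$ and define $V_0,V_1$ by (3.7). For each $a\in X$, the set $[\{a,e\}]$ is compact and finite-dimensional. Its intersection with $E$ is therefore nonempty, compact and convex, and has a minimum-norm point $p(a)$.

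We construct strings $\sigma_j$ and points $a_j\in\overline E$ such that $\|a_j\|<1/3$ and $a_j,e\in O_{\sigma_j}$. For even $j$ we require $a_j\in E$, so that $\|p(a_j)\|<1/3$ and $p(a_j)\in V_0$. For odd $j$ we require $[\{a_j,e\}]\cap E=\{e\}$, so that $p(a_j)=e\in V_1$.

Start with the empty string and $a_0=0$. At stage $j$, apply Lemma 3.12 with $Z=\{a_j,e\}$ and with the set $V_l$ containing $p(a_j)$. It gives $\sigma_{j+1}$, which forces an output of index greater than $j$ into $V_l$. Then choose $a_{j+1}$ with the required properties and with $\|a_{j+1}-a_j\|<2^{-j}$. If $j+1$ is even, this is possible because $E$ is dense in $\overline E$. If $j+1$ is odd, use the density of $\overline E\setminus E$ in $\overline E$ and then Lemma 3.11 with base point $e$.

Let $a=\lim a_j$, and let $\nu$ extend all $\sigma_j$. Every $\Lambda_{\nu(i)}$ contains $a$ and $e$, so $K(\nu)\supset[\{a,e\}]$. If $a,e\in\operatorname{int}\Lambda_m$, then $a_j,e\in\operatorname{int}\Lambda_m$ for large $j$, and $m$ occurs in $\nu$ by Lemma 3.12 (iii). Hence $K(\nu)=[\{a,e\}]$ by (3.5). This instance has the minimum-norm solution $p(a)$, but its outputs visit both $V_0$ and $V_1$ infinitely often. This contradicts (ii). $\square$

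For the domains usual in analysis, there is no gap between Theorems 3.6 and 3.13. The category argument below is classical, compare [18].

**Corollary 3.15.** *Let $H_1,H_2$ be separable. Suppose that $\operatorname{dom}A$ and $\operatorname{dom}B$ are Fréchet spaces, continuously embedded in $H_1$ and $H_2$, on which $A$ and $B$ are continuous. Give $E$ the topology induced by their product. Then the conditions of Theorem 3.13 are equivalent to each of the following.*

(iv) *Some neighbourhood of zero in $E$ has its closure in $X$ contained in $E$.*

(v) *$E$ has an exhaustion, so that Theorem 3.6 applies.*

PROOF: The subspace $E$ is closed in $\operatorname{dom}A\times\operatorname{dom}B$, so it is a Fréchet space. Its subsets that are weakly compact in $X$ are closed in this topology.

If $E$ is weakly $\sigma$-compact, Baire's theorem gives one such subset with an interior point. A translate of it satisfies (iv). If (iv) holds, we may take the neighbourhood to be convex. Let $G$ be its closure in $X$. Then $E_k=kG$ is an exhaustion. Finally, (v) implies weak $\sigma$-compactness, by intersecting each $E_k$ with balls. $\square$

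## 4. Examples

We give explicit cutting rules for two classes of unbounded operators. The second class also shows where solvability ends.

**Example 4.1** (closed operators). Let $H_1,H_2,H_3$ be separable, and let $A$ and $B$ be closed and densely defined. The coupling need not be closed. For instance, if $A=B$ is injective and unbounded, then $E=\{(x,x):x\in\operatorname{dom}A\}$.

Put $E_k=\{(x,y)\in E:\|Ax\|\le k\}$. We claim that $E_k$ is the solution set of the inequalities

$$\langle x,A^*e\rangle-\langle y,B^*e'\rangle\le k\|e-e'\|,\qquad e\in\operatorname{dom}A^*,\ e'\in\operatorname{dom}B^*. \tag{4.1}$$

Points of $E_k$ satisfy (4.1) by the Cauchy–Schwarz inequality. Conversely, (4.1) shows that its left side is a well-defined linear functional of $e-e'$, of norm at most $k$. It therefore equals $\langle c,e-e'\rangle$ for some $c\in H_3$ with $\|c\|\le k$. Taking $e'=0$ and then $e=0$, and using $A^{**}=A$ and $B^{**}=B$, we obtain $Ax=c=By$.

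It suffices to let $e$ and $e'$ run over countable sets that are dense in the graph norms. Lemma 2.7 then gives a cutting rule of the form

$$(x,y)\mapsto(x-\gamma A^*e,\ y+\gamma B^*e'),\qquad
\gamma=\frac{\big(\langle x,A^*e\rangle-\langle y,B^*e'\rangle-k\|e-e'\|\big)_+}{\|A^*e\|^2+\|B^*e'\|^2},$$

with $\gamma=0$ if the denominator vanishes. This step solves no linear equation, and the iterates need not lie in the domains of $A$ and $B$.

If $B$ is bounded, the inequalities (4.1) with $e'=e$ already define $E$. In this case $E$ is closed, and the choice $E_k=E$ gives convergence to the solution of (1.2).

**Example 4.2** (a transmission condition). Let $H_1=L^2(-1,0)$, $H_2=L^2(0,1)$, $H_3=\mathbb R$ and $1\le q\le\infty$. Define

$$Ax=x(0)\ \text{ on }W^{1,q}(-1,0),\qquad By=y(0)\ \text{ on }W^{1,q}(0,1).$$

Neither operator is closable. Identifying $X$ with $L^2(-1,1)$, we have $E=W^{1,q}(-1,1)$. This subspace is dense, so replacing it by its closure would discard the coupling altogether.

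Let $q>1$, with conjugate exponent $q'$. By the duality description of Sobolev spaces (compare [7, Proposition 8.3]), the set $E_k=\{z\in E:\|z'\|_q\le k\}$ is given by

$$\int_{-1}^1z\psi'\,dt\le k\|\psi\|_{q'}\quad\text{for all }\psi\in C_c^1(-1,1).$$

A countable family of test functions, dense in the $C^1$ norm, suffices. So Algorithm 3.1, with the explicit rule of Lemma 2.7, converges strongly in $L^2$ to a solution of every consistent problem.

Let $q=1$. The $L^2$ closure of any ball around zero in $W^{1,1}(-1,1)$ contains a function with a jump, so condition (iv) of Corollary 3.15 fails. Hence no method converges, even weakly, to a solution of all consistent linear instances. This transmission problem therefore admits a convergent method exactly when $q>1$.
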